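# Distribution-Calibrated Hierarchical Classification at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel's calibrated loss for hierarchical classification depends on the unknown label distribution. His unbiased estimator of the resulting risk has guarantees that deteriorate polynomially with the number $k$ of classifiers and with $1/\beta$, where $\beta$ is the probability of the rarest predicted label. We first give an exactly unbiased estimator that converges uniformly at a rate logarithmic in $k$. We then remove $\beta$ from the learning problem altogether. For every tree with $d$ leaves, every $k\ge2$ and every sample size $m$, we show that the minimax excess risk is, up to absolute constants,
$$\log d\cdot\min\Big\{1,\sqrt{\log(k)/m}\Big\}+\sup_p M_m(p),$$
where $M_m(p)$ is the expected information carried by the unseen part of a fresh label's path. No rule that merely selects one of the classifiers has a finite distribution-free guarantee. The optimal rate is attained by a rule that first backs off to more general labels.

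## 1 Introduction

In hierarchical classification, the labels are arranged in a taxonomy, and a classifier may answer at any level of detail. A photograph of a wren can be labeled WREN, BIRD or ANIMAL. A natural penalty for a prediction is its distance from the true label in the tree, but counting edges makes this penalty depend on how finely the editors happened to divide each region. Dekel [5] proposed to let the data set the length of each edge, as the negative logarithm of the probability of a label given its parent. The same distance appears in lexical semantics [7].

This loss cannot be evaluated without knowing the distribution. The main result of [5] is that the risk can nevertheless be estimated without bias, by measuring waiting times between labels, and that the estimates can be aggregated to choose among $k$ classifiers. Suppose the rarest label that each classifier outputs has probability $\beta\le1/2$. Theorems 4, 6 and 7 of [5] bound the variance by a quantity of order $k\log^2(1/\beta)/(\beta m)$. The accompanying union bound then needs order $k^2\log^2(1/\beta)/(\beta\epsilon^2)$ examples for accuracy $\epsilon$. That paper leaves two problems open. It has no uniform convergence bound for the costs that it gives to a learning algorithm, and its analysis breaks down when a classifier occasionally predicts a very rare label.

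We address the first problem by letting all of the waiting times share one sample. The new estimator is exactly unbiased, its variance is always $O(1/(\beta m))$, and its uniform error is logarithmic in $k$. For classifiers that predict each subtree at most a constant times as often as it occurs, the variance is $O(\log^2(d)/m)$.

Our main result concerns the second problem. We give a learning algorithm whose guarantee assumes nothing about rare labels, and we prove that it is minimax optimal, up to absolute constants, on every taxonomy. On the hardest trees, the number of examples needed for a small excess risk $\epsilon$ is
$$\Theta\Big(\frac{d\log d}{\epsilon}+\frac{\log^2 d\,\log k}{\epsilon^2}\Big).$$
The idea of retreating from rare labels was suggested informally in [5]. The difficulty is to decide when and how far to retreat, since a retreat also gives up correct predictions deeper in the tree.

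We know of no later guarantees for this loss, but several lines of work are close. Tree distances with known weights are treated in [12]. The waiting-time estimator of a logarithm goes back to [4, 11], and its variance is known to be bounded [15]. Harmonic numbers of counts are used for entropy estimation in [10, 13]. Bu et al. [2] show that the KL divergence cannot be estimated uniformly without a bound $K$ on the density ratio, and find its minimax rate under such a bound. Their variance term $K/n$ has a tree analogue in our Thm. 2. Our learning result needs no ratio bound. The quantity $M_m$ is a relative of the missing mass [6] and of undetected branch length in ecology [3].

Sec. 2 fixes notation. Sec. 3 defines the estimator, and Sec. 4 bounds its variance and uniform error. Sec. 5 presents the learning algorithm, Sec. 6 proves it optimal, and Sec. 7 discusses what remains.

## 2 Problem Setting

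A taxonomy $\mathcal T$ is a finite tree with node set $\mathcal U$, root ALL, and a set $\mathcal Y$ of $d\ge2$ leaves. As in [5], $\pi(u)$ is the parent of $u$, with $\pi(\text{ALL})=\text{ALL}$. The sets $\pi^\star(u)$ and $\tau(u)$ are the ancestors and the descendants of $u$, both including $u$. The lowest common ancestor of $u$ and $u'$ is $\lambda(u,u')$.

Examples are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Let $p(u)=\Pr(Y\in\tau(u))$, which is assumed positive, and let $I(u)=-\log p(u)$. The edge above $v$ has weight $w(v)=I(v)-I(\pi(v))$. The loss is the weighted distance
$$\ell(u,y)=I(u)+I(y)-2I(\lambda(u,y)),$$
and the risk of a classifier $f:\mathcal X\to\mathcal U$ is $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$. The constant classifier ALL has risk $H(Y)\le\log d$.

For any function $J$ on $\mathcal U$, write
$$\ell_J(u,y)=J(u)-2J(\lambda(u,y)).$$
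The augmented risk of [5] is $\bar{\mathcal R}(f)=\mathcal R(f)-H(Y)=\mathbb E\,\ell_I(f(X),Y)$. If $J$ is nonnegative and nondecreasing down the tree, then $|\ell_J(u,y)|\le J(u)$.

Throughout, $\mathcal F$ is a set of at most $k$ classifiers, with $k\ge2$. We let $\beta$ be the smallest $p(u)$ among the labels that some $f\in\mathcal F$ outputs with positive probability. A learner knows $\mathcal T$ and $\mathcal F$, sees $m$ examples, and returns a classifier $g$, possibly at random. Its *excess risk* is $\mathbb E\,\mathcal R(g)-\min_{f\in\mathcal F}\mathcal R(f)$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants, and $c,c',C$ are positive absolute constants. Let $\|\xi\|_\psi=\inf\{a>0:\mathbb Ee^{|\xi|/a}\le2\}$. Centering a variable at most doubles this norm. A centered variable has *type* $(s,b)$ if $\log\mathbb Ee^{\theta\xi}\le s^2\theta^2$ for $|\theta|\le1/b$. We use three standard facts [1, 16]. A centered variable with $\|\xi\|_\psi\le a$ has type $(O(a),O(a))$. A variable of type $(s,b)$ has variance $O(s^2)$. Any $k$ variables of type $(s,b)$ satisfy
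$$\mathbb E\max_j|\xi_j|\lesssim s\sqrt{\log k}+b\log k.\tag{1}$$

## 3 An Unbiased Estimator that Shares its Sample

In this section and the next, as in the unbiasedness results of [5], we may continue sampling when necessary. Take $n\ge1$ examples $(\mathbf x_i,y_i)$, followed by further labels $y'_1,y'_2,\dots$. Define
$$\nu_u=np(u),\qquad B_u=\#\{j\le n:y'_j\in\tau(u)\},\qquad T_u=\min\{j:y'_j\in\tau(u)\}.$$
With $h_j$ the $j$th harmonic number and $h_0=0$, set
$$J(u)=h_n-h_{B_u},\qquad \hat I(u)=h_{\max\{n,T_u-1\}}-h_{B_u},\qquad L(f)=\frac1n\sum_{i=1}^n\ell_{\hat I}(f(\mathbf x_i),y_i).$$
Thus we count the labels that have appeared and wait only for those that have not. The function $\hat I$ is nonnegative and nondecreasing down the tree. We use the identity [10, Prop. II.2]
$$\mathbb EJ(u)=\sum_{j=1}^n\frac{(1-p(u))^j}{j}.\tag{2}$$

**Theorem 1.** *For every $f$, $\mathbb EL(f)=\bar{\mathcal R}(f)$. Computing $L(f)$ for all $f\in\mathcal F$ takes exactly $2n$ examples, except with probability at most $e^{-\beta n}/\beta$. The expected number of examples is at most $2n+O(\beta^{-1}\log(e/\beta))$.*

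*Proof.* We have $\hat I(u)=J(u)+\sum_{j>n}1_{T_u>j}/j$. By Eq. (2), $\mathbb E\hat I(u)=\sum_{j\ge1}(1-p(u))^j/j=I(u)$. Since $\hat I$ is independent of the first $n$ examples, $L(f)$ is unbiased.

The lowest nodes with $p(u)\ge\beta$ have disjoint subtrees, so there are at most $1/\beta$ of them. Once each of these subtrees has been hit, so has every subtree we need. This takes more than $t$ labels with probability at most $\min\{1,e^{-\beta t}/\beta\}$. Take $t=n$ for the second claim, and sum over $t$ for the third. $\square$

The estimator of [5] uses $h_{T_u-1}$ in place of $\hat I(u)$, and ours is its average over all orderings of $y'_1,\dots,y'_n$. To see this, note that $h_{\min\{T_u-1,n\}}$ also has the mean in Eq. (2), for every value of $p(u)$. By completeness of the binomial family, its conditional mean given $B_u$ is $J(u)$.

Now $\log T_u\le h_{T_u-1}\le1+\log T_u$, and $\log(p(u)T_u)$ has exponential tails on both sides, uniformly in $p(u)$. Jensen's inequality therefore gives
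$$\mathbb Ee^{\hat I(u)}\le e/p(u),\qquad\|\hat I(u)-I(u)\|_\psi\lesssim1.\tag{3}$$

## 4 Controlling the Variance and the Uniform Error

Sharing the sample creates dependence, because one label affects the estimates at all of its ancestors. The next two lemmas control this effect regardless of the depth of the tree. They adapt classical arguments for Carleson measures.

**Lemma 1.** *Let $\mu$ and $\rho$ be nonnegative measures on $\mathcal U$ and $\mathcal Y$, and suppose $\mu(\tau(v))\le\Lambda_v\,\rho(\tau(v))$ for all $v$, where $\Lambda_v\ge0$. Then for every $\varphi:\mathcal U\to\mathbb R_+$,*
$$\sum_u\mu(u)\varphi(u)\le\sum_y\rho(y)\Big(\max_{u\in\pi^\star(y)}\varphi(u)\Big)\Big(\max_{u\in\pi^\star(y):\,\varphi(u)>0}\Lambda_u\Big),$$
*where an empty maximum is zero.*

*Proof.* For $t>0$, the highest nodes $v$ with $\varphi(v)>t$ have disjoint subtrees that cover $\{\varphi>t\}$. Hence $\mu\{\varphi>t\}\le\sum_v\Lambda_v\rho(\tau(v))$. A leaf contributes to this sum at most once, and only if it has an ancestor with $\varphi>t$. Integrate over $t$. $\square$

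Call a signed measure $\mu$ on $\mathcal U$ *$K$-dominated* if $|\mu|(\mathcal U)\le3$ and $|\mu|(\tau(v))\le Kp(v)$ for all $v$. For the analysis only, define the clipped estimate
$$J^\circ(u)=h_n-h_{\max\{B_u,\lfloor\nu_u/2\rfloor\}}.$$

**Lemma 2.** *If $\mu$ is fixed and $K$-dominated, then $\sum_u\mu(u)(J^\circ(u)-\mathbb EJ^\circ(u))$ has type $(O(\sqrt{K/n}),O(K/n))$.*

*Proof.* Let $\kappa(y)=\sum_{u\in\pi^\star(y)}|\mu|(u)/p(u)$. Expanding the $r$th power and sorting the nodes by depth gives
$$\mathbb E\kappa(Y)^r\le r!\sum_{u_1}\sum_{u_2\in\tau(u_1)}\cdots\sum_{u_r\in\tau(u_{r-1})}p(u_r)\prod_{i=1}^r\frac{|\mu|(u_i)}{p(u_i)}\le3\,r!\,K^{r-1},$$
where we sum over $u_r,u_{r-1},\dots$ in turn.

Changing $B_u$ by one changes $J^\circ(u)$ by at most $2/\nu_u$. Replacing a label $y$ by $\tilde y$ therefore changes our sum by at most $\frac2n(\kappa(y)+\kappa(\tilde y))$. So its $j$th Doob martingale difference satisfies $|\xi_j|\le\frac2n(\kappa(y'_j)+\mathbb E\kappa)$, and has conditional $r$th absolute moment at most $3\,r!\,K^{r-1}(4/n)^r$. For $|\theta|\le n/(8K)$,
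$$\mathbb E[e^{\theta\xi_j}\mid y'_1,\dots,y'_{j-1}]\le1+\frac3K\sum_{r\ge2}\Big(\frac{4K|\theta|}n\Big)^r\le1+\frac{96K\theta^2}{n^2}.$$
Multiply over $j\le n$. $\square$

The variance depends on how heavily a classifier overuses a subtree. Define
$$K=\max_{f\in\mathcal F,\ v\in\mathcal U}\frac{\Pr(f(X)\in\tau(v))}{p(v)},\qquad G=1+\log\min\{Kd,1/\beta\}.$$
A subtree with a positive numerator has $p(v)\ge\beta$. Hence $1\le K\le1/\beta$ and $K+G^2\lesssim1/\beta$.

**Theorem 2.** *For all $n\ge1$ and $f\in\mathcal F$, $\mathrm{Var}(L(f))\lesssim(K+G^2)/n$. Moreover,*
$$\mathbb E\max_{f\in\mathcal F}|L(f)-\bar{\mathcal R}(f)|\lesssim\sqrt{\frac{(K+G^2)\log k}n}+\frac{(G+K\log^2(2n))\log k}n.$$

*Proof.* The measure $\mu_f(u)=\Pr(f(X)=u)-2\Pr(\lambda(f(X),Y)=u)$ is $3K$-dominated, because $\lambda(u,y)\in\tau(v)$ implies $u\in\tau(v)$. With $\eta=\hat I-J^\circ$,
$$L(f)-\bar{\mathcal R}(f)=\Big(L(f)-\sum_u\mu_f\hat I\Big)+\sum_u\mu_f(J^\circ-\mathbb EJ^\circ)+\sum_u\mu_f(\eta-\mathbb E\eta).$$
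We bound the standard deviation and the expected maximum of each term. Lemma 2 and Eq. (1) handle the second.

Given the labels $y'_j$, the first term is the centered average of $n$ independent variables, each bounded in absolute value by $\hat I(f(\mathbf x_i))$. Let $\Gamma=\max_f\mathbb E_Xe^{\hat I(f(X))}\ge1$. By Jensen's inequality, their conditional $\psi$-norms are $O(1+\log\Gamma)$.

Lemma 1 gives $\Gamma\le K\sum_yp(y)e^{\hat I(y)}$. Also, $\Gamma$ is at most the sum of $e^{\hat I(u)}$ over the lowest nodes with $p(u)\ge\beta$. By Eq. (3), $\mathbb E\Gamma\le e\min\{Kd,\beta^{-2}\}$. Since $(1+\log x)^2$ is concave on $[1,\infty)$, we get $\mathbb E(1+\log\Gamma)^2\lesssim G^2$. So the first term has variance $O(G^2/n)$, and by Eq. (1) its expected maximum is $O(G\sqrt{\log(k)/n}+G\log(k)/n)$.

For the third term, write
$$\eta(u)=(h_{\max\{n,T_u-1\}}-h_n)+(h_{\lfloor\nu_u/2\rfloor}-h_{B_u})_+.$$
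If $\nu_u<2$, then $J^\circ(u)=h_n-h_{B_u}$. Eq. (3) and $h_{B_u}\le B_u$ give $\|\eta(u)-\mathbb E\eta(u)\|_\psi\lesssim1$.

If $\nu_u\ge2$, then $\eta(u)=0$ unless $B_u<\nu_u/2$, which has probability at most $e^{-\nu_u/8}$. The second summand is at most $1+\log\nu_u$. Given $y'_1,\dots,y'_n$, the first is stochastically dominated by an exponential variable with mean $1/\nu_u$. Taking $\theta=\nu_u/(8+8\log\nu_u)$ gives $\mathbb Ee^{\theta\eta(u)}\le1+8/7$. Therefore, whenever $\nu_u\in(2^{s-1},2^s]$,
$$\|\eta(u)-\mathbb E\eta(u)\|_\psi\lesssim\alpha_s,\qquad\text{where }\alpha_s=1\text{ for }s\le1\text{ and }\alpha_s=s2^{-s}\text{ for }s\ge2.$$

Fix an integer $s$, and treat the positive and negative parts of $\mu_f$ separately. Group the nodes of scale $s$ by their highest ancestor of that scale. Each group has mass at most $3K2^s/n$, and the total mass is at most 3. The groups lie in disjoint subtrees, so their contributions are nonincreasing functions of disjoint sets of the indicators $1_{y'_j=y}$.

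These indicators are negatively associated [8], a property used in the same way for the missing mass in [9]. Consequently, the moment generating function of the sum of the contributions is at most the product of theirs. (To have finitely many indicators, truncate $T_u$ and pass to the limit.) Scale $s$ thus contributes a variable of type
$$\big(O(\alpha_s\sqrt{K2^s/n}),\ O(\alpha_sK2^s/n)\big).$$
Finally, sum over $s\le1+\log_2n$, using $\sum_s\alpha_s2^{s/2}\lesssim1$ and $\sum_s\alpha_s2^s\lesssim\log^2(2n)$. $\square$

For example, take $d$ equally likely leaves and classifiers that output only leaves, each with probability $O(1/d)$. The variance bound of [5] has order $kd\log^2(d)/m$. Ours has order $\log^2(d)/m$, once $m\gtrsim d\log d$.

The numbers $\ell_{\hat I}(u,y_i)$ also form a cost matrix, which can be made nonnegative by adding a constant to each row. Thm. 2 gives this version of the cost-sensitive reduction the uniform convergence guarantee sought in [5, Sec. 5].

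## 5 Learning by Backing Off to General Labels

We return to a fixed sample size $m$ and allow $K$ and $\beta$ to be arbitrary. Better estimation alone cannot cope with this.

**Theorem 3.** *For every taxonomy and every $m$, there are two classifiers such that any learner that returns one of them has unbounded excess risk as $\mathcal D$ varies.*

*Proof.* Let $\mathcal X=\{1,2\}$ and fix a leaf $a$. Let $f_j$ predict $a$ at $j$ and ALL elsewhere. Take $Y$ independent of $X$, with $p(a)=\epsilon$, and let $\Pr(X=1)$ be $1/3$ or $2/3$. The better classifier differs between the two cases, and the gap in risk is at least $(\log(1/\epsilon)-2\log d)/3$. The likelihood ratio of the two samples is at most $2^m$, so in one of the cases the learner errs with probability at least $2^{-m-1}$. Let $\epsilon\to0$. $\square$

We must therefore modify the classifiers. The algorithm in Fig. 1 gives each subtree a quota of predictions. A classifier that exceeds the quota retreats to a substantially more common ancestor.

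> INPUTS: $m$ examples, $\mathcal T$, $\mathcal F$, and an instance $\mathbf x$ to classify.
>
> 1. Set $n=\lfloor m/4\rfloor$. If $n<\log k$, output ALL.
> 2. From a first block of $n$ labels $z_1,\dots,z_n$, let $A_v=\#\{j:z_j\in\tau(v)\}$. Set $\Lambda_v=\log\min\{d,4A_v\}$, or $\Lambda_v=0$ if $A_v=0$.
> 3. From a second block of $n$ labels, compute $B_u$ and $J(u)=h_n-h_{B_u}$.
> 4. Take $2n-1$ further examples $(\mathbf x_i,y_i)$, and set $\mathbf x_{2n}=\mathbf x$.
> 5. For each $f$, let $P_v=\#\{i\le2n:f(\mathbf x_i)\in\tau(v)\}$. Call $v$ *overloaded* if $P_v>300\Lambda_vA_v$.
> 6. If $f(\mathbf x_i)$ has no overloaded ancestor, set $u_i(f)=f(\mathbf x_i)$. Otherwise let $v$ be the highest one, and let $u_i(f)$ be the lowest ancestor $a$ of $v$ with $A_a>12A_v$.
> 7. Let $\hat f$ minimize $\sum_{i\le n}\ell_J(u_i(f),y_i)$, breaking ties in a fixed order.
>
> OUTPUT: $g(\mathbf x)=u_{2n}(\hat f)$.

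Figure 1: Learning with quotas and back-off.

The ancestor in step 6 exists, since $A_{\text{ALL}}=n\ge P_v/2>12A_v$, and it lies strictly above $v$. Hence no $u_i(f)$ has an overloaded ancestor. Predictions only move upward, so
$$\#\{i\le2n:u_i(f)\in\tau(v)\}\le300\Lambda_vA_v\qquad\text{for all }f\text{ and }v.\tag{4}$$

Define the *missing information*
$$M_t(p)=\sum_{v\in\mathcal U}w(v)\,p(v)\,(1-p(v))^t.$$
For an integer $t\ge1$, this is the expected distance from a fresh label to the subtree spanned by the root and $t$ earlier labels. It is nonincreasing in $t$ and at most $H(Y)$. Also let
$$\varepsilon_m=\log d\cdot\min\big\{1,\sqrt{\log(k)/m}\big\}.$$

**Theorem 4.** *For every $\mathcal T$, $\mathcal F$, $\mathcal D$ and $m\ge1$, the excess risk of the algorithm in Fig. 1 is $O(\varepsilon_m+M_{cm}(p))$.*

If $n<\log k$, the excess risk is at most $\log d\lesssim\varepsilon_m$. So assume $n\ge\log k$. Let $(\mathbf x_{2n},y_{2n})$ be a fresh test example, and call the $2n$ examples $(\mathbf x_i,y_i)$ the *pool*. Let $N_v$ count the pool labels in $\tau(v)$. A node is *regular* if
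$$\nu_v/2\le A_v\le2\nu_v,\qquad B_v\ge\nu_v/2,\qquad N_v\le4\nu_v.$$

A union bound over nodes would lose a logarithm. We instead charge the effect of irregular nodes to individual examples. Let $V$ be $n$ times the minimum of $n$ independent uniform variables on $[0,1]$, independent of everything else. Define
$$Z(u)=\max\Big\{1,\ V,\ \max_{v\in\pi^\star(u)\text{ irregular}}(\nu_v+A_v+B_v)\Big\},$$
$$D_y(z)=1_{\nu_y\le z}+\sum_{v\in\pi^\star(y):\,\nu_v\le z}w(v).$$
By telescoping, the last sum is at least $\log(z/\nu_y)$ when $\nu_y\le z\le n$.

**Lemma 3.** *Let $(\mathbf x,y)$ be any one of the $4n$ examples, let $u$ be a node determined by that example, and let $Z=\max\{Z(u),Z(y)\}$. Then $\mathbb E[Z^2D_y(24Z)]\lesssim M_{cn}(p)+1/n$.*

*Proof.* Condition on the example, and view the pool as two blocks of size $n$. The subtrees of the ancestors of $u$ are nested. In each block, their counts can therefore be represented as $\Phi(\nu_v)$, where $\Phi(t)=\#\{j\le n:nU_j\le t\}$ for independent uniform $U_j$. The conditioning introduces an error of at most one.

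Let $z\ge10$ be an integer. By Chernoff bounds summed over $j$, with probability at least $1-Ce^{-c'z}$ all four blocks satisfy $|\Phi(j)-j|\le j/10$ for every integer $j\in[z,n]$. On this event, monotonicity of $\Phi$ shows that ancestors with $\nu_v\ge z$ are regular, and that the others have $\nu_v+A_v+B_v\le5z$. The same argument applies to $y$, and $\Pr(V>z)\le e^{-z}$. So $Z$ has an exponential tail with absolute constants. After decreasing $c'$,
$$\mathbb E[Z^2D_y(24Z)\mid\mathbf x,y]\lesssim e^{-c'\nu_y}+\sum_{v\in\pi^\star(y)}w(v)e^{-c'\nu_v}.$$

If $p(y)>1/2$, the first term is $O(1/n)$. Otherwise the ancestors with $\nu_v\le2\nu_y$ have total weight at least $\log2$, so the first term is $O(\sum_{v\in\pi^\star(y)}w(v)e^{-c'\nu_v/2})$. Averaging over $y$ gives the bound $O(1/n+\sum_vw(v)p(v)e^{-c'\nu_v/2})$.

For nodes with $p(v)\le1/2$, use $e^{-2p(v)}\le1-p(v)$. The other nodes form a path of total weight at most $\log2$, and contribute $O(1/n)$. $\square$

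The next lemma explains the quota. It is large enough for the savings on wrong predictions to pay for the correct predictions that are given up.

**Lemma 4.** *For every $f$, with $Z_i=\max\{Z(f(\mathbf x_i)),Z(y_i)\}$,*
$$\sum_{i\le2n}\big[\ell(u_i(f),y_i)-\ell(f(\mathbf x_i),y_i)\big]\le\sum_{i\le2n}D_{y_i}(24Z_i).$$

*Proof.* Let $\delta_i$ be the $i$th term on the left. The highest overloaded nodes have disjoint subtrees. It suffices to fix one of them, $v$, and prove the inequality for the $P_v$ indices with $f(\mathbf x_i)\in\tau(v)$.

Let $a$ be the node to which these predictions retreat, let $v^+$ be the child of $a$ toward $v$, and let $\Delta=I(v)-I(a)$. Then $A_{v^+}\le12A_v$, and
$$\delta_i\le\begin{cases}-\Delta&\text{if }y_i\notin\tau(v^+),\\ \Delta&\text{if }y_i\in\tau(v^+)\setminus\tau(v),\\ \Delta+\ell(v,y_i)&\text{if }y_i\in\tau(v).\end{cases}$$

Suppose first that one of $v,v^+,a$ is irregular. If $v^+$ or $a$ is irregular, then $\nu_{v^+}\le Z_i$. Otherwise $\nu_{v^+}\le2A_{v^+}\le24A_v\le24Z_i$. In either case, $y_i\in\tau(v^+)$ implies $\delta_i\le\ell(a,y_i)\le D_{y_i}(24Z_i)$, and the other $\delta_i$ are nonpositive.

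Now suppose that all three are regular. Then $A_v\ge1$, and $\nu_a\ge A_a/2>6A_v\ge3\nu_v$, so $\Delta>1$. Also $N_{v^+}\le4\nu_{v^+}\le96A_v$. Hence
$$\sum_i\delta_i\le-\Delta(P_v-192A_v)+\sum_{i:\,y_i\in\tau(v)}\ell(v,y_i).$$
Since $\Lambda_v\ge\log2$ and $300-192/\log2>8$, the first term is at most $-8\Lambda_vA_v$.

Write $\ell(v,y_i)$ as the sum of $w(s)$ over the ancestors $s$ of $y_i$ strictly below $v$. The irregular ones contribute at most $D_{y_i}(Z_i)$. Over all $i$, the regular ones contribute at most $\sum_sw(s)N_s\le4\sum_sw(s)\nu_s$, with $s$ ranging over regular nodes strictly below $v$. This equals $4\nu_v$ times the expected total weight of such nodes on the path to $Y$, given $Y\in\tau(v)$.

That expectation is at most the conditional entropy of $Y$, hence at most $\log d$. A regular node has $A_s\ge1$ and so $\nu_s\ge1/2$, which also bounds the expectation by $\log(2\nu_v)\le\log(4A_v)$. The regular contribution is thus at most $4\nu_v\Lambda_v\le8\Lambda_vA_v$, and the first term cancels it. $\square$

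Define the empirical risks after back-off,
$$R_1(f)=\frac1n\sum_{i\le n}\ell_I(u_i(f),y_i),\qquad R_2(f)=\frac1n\sum_{i>n}\ell_I(u_i(f),y_i).$$
Let $\hat R(f)$ be $R_1(f)$ with $J$ in place of $I$. This is the quantity that the algorithm minimizes.

**Lemma 5.** $\mathbb E\max_f|\hat R(f)-R_1(f)|\lesssim\log d\sqrt{\log(k)/n}+M_{cn}(p)$.

*Proof.* We have $\hat R(f)-R_1(f)=\sum_u\mu_f(u)(J(u)-I(u))$. Here, for each $i\le n$, $\mu_f$ puts mass $1/n$ on $u_i(f)$ and mass $-2/n$ on $\lambda(u_i(f),y_i)$. It depends only on the first block and the pool. Moreover $|\mu_f|(\mathcal U)\le3$, and by Eq. (4),
$$|\mu_f|(\tau(v))\le900\Lambda_vA_v/n.\tag{5}$$

By Eq. (2), the bias of $J$ is
$$b(u)=I(u)-\mathbb EJ(u)=\int_{p(u)}^1\frac{(1-t)^n}t\,dt=\mathbb E\log_+(V/\nu_u).$$
Write $J-I=(J^\circ-\mathbb EJ^\circ)+(J-J^\circ)-\mathbb E(J-J^\circ)-b$. At each node $u$ we have $0\le J-J^\circ\le\nu_u1_{B_u<\nu_u/2}$ and $|J^\circ-\mathbb EJ^\circ|\le B_u+2\nu_u$. Let $W=\{u:A_u\le2\nu_u\}$ and
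$$\varphi(u)=(B_u+3\nu_u)1_{u\text{ irregular}}+\log_+(V/\nu_u).$$
With $\mathbb E'$ denoting expectation over the second block and $V$, it follows that
$$\big|J-I-1_W\,(J^\circ-\mathbb EJ^\circ)\big|\le\varphi+\mathbb E'\varphi.$$

Applying Eq. (5) to the highest nodes of $W\cap\tau(v)$ shows that the restriction of $\mu_f$ to $W$ is $(1800\log d)$-dominated. Condition on the first block and the pool. By Lemma 2, Eq. (1) and $n\ge\log k$, the term $1_W(J^\circ-\mathbb EJ^\circ)$ contributes $O(\log d\sqrt{\log(k)/n})$.

For the remainder, fix a leaf $y$, write $Z=Z(y)$, and consider $u\in\pi^\star(y)$ with $\varphi(u)>0$. Either $u$ is irregular, or it is regular with $\nu_u<V$. In both cases $\nu_y\le\nu_u\le Z$ and $A_u\le2Z$. Thus $\Lambda_u\le8Z$. Since $V\le n$, we also have $\varphi(u)\le3Z+\log_+(V/\nu_y)\le3ZD_y(Z)$. Lemma 1 and Eq. (5) now give
$$\sum_u|\mu_f|(u)\varphi(u)\lesssim\frac1n\sum_{j=1}^nZ(z_j)^2D_{z_j}(Z(z_j)).$$
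The right side does not depend on $f$, and Lemma 3 bounds its mean. Applying $\mathbb E'$ to both sides handles $\mathbb E'\varphi$. $\square$

*Proof of Theorem 4.* Swapping pool examples $i$ and $n+i$ preserves their joint law and all the counts $P_v$, so it simply swaps $u_i(f)$ and $u_{n+i}(f)$. We may therefore insert independent random signs into $R_2(f)-R_1(f)$, as in the usual ghost-sample argument. Hoeffding's lemma and Eq. (1) give
$$\mathbb E\max_f(R_2(f)-R_1(f))\lesssim\frac{\sqrt{\log k}}n\Big(\mathbb E\max_f\sum_{i\le2n}I(u_i(f))^2\Big)^{1/2}.$$
Let $t=4\log d\ge2$. By Eq. (4) and Lemma 1, the inner sum is at most
$$2nt^2+300\log d\sum_jI(z_j)^21_{I(z_j)>t}.$$
Each term of the last sum has mean at most $dt^2e^{-t}=t^2d^{-3}$. Hence $\mathbb E\max_f(R_2-R_1)\lesssim\log d\sqrt{\log(k)/n}$.

Let $f^\star$ minimize the risk in $\mathcal F$. Since $\hat f$ minimizes $\hat R$,
$$R_2(\hat f)\le R_1(f^\star)+\max_f(R_2(f)-R_1(f))+2\max_f|\hat R(f)-R_1(f)|.$$
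The choice of $\hat f$ is symmetric in the last $n$ pool examples, so $\mathbb ER_2(\hat f)=\mathbb E\bar{\mathcal R}(g)$. By exchangeability of the pool and Lemmas 3 and 4,
$$\mathbb ER_1(f^\star)\le\bar{\mathcal R}(f^\star)+O(M_{cn}(p)+1/n).$$
Combine these bounds with Lemma 5 and $n\ge m/7$. $\square$

## 6 Matching the Rate on Every Taxonomy

The missing information is unavoidable in a strong sense. A learner with any finite distribution-free guarantee must pay it for every label distribution.

**Theorem 5.** *Let $\mathcal X=\mathcal Y$, and let $\mathcal F$ consist of the identity and the constant ALL. Suppose a learner's excess risk at sample size $m\ge1$ is bounded over all $\mathcal D$. Then for every $p$, its excess risk when $X=Y\sim p$ is at least $M_m(p)$.*

*Proof.* Suppose that, on some sample $(y_1,y_1),\dots,(y_m,y_m)$ and some instance $x$, the learner predicts with positive probability a node $u$ whose subtree contains no $y_i$. Let $\mathcal D_\epsilon$ put mass $(1-\epsilon)/(m+1)$ on each of these examples and on $(x,y_1)$, and spread mass $\epsilon$ uniformly over all pairs.

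As $\epsilon\to0$, the probability of this sample and of the test example $(x,y_1)$ stays bounded away from zero. Since $p(u)\le\epsilon$, the loss $\ell(u,y_1)\ge I(u)-I(y_1)$ tends to infinity. But ALL has risk at most $\log d$, which contradicts the boundedness assumption.

So on such samples the learner predicts only ancestors of observed labels. The path from its prediction to $Y$ then includes the edge above every ancestor of $Y$ whose subtree is unobserved. These edges have expected total weight $M_m(p)$, while the identity has risk zero. $\square$

Define the minimax excess risk
$$\mathcal E(\mathcal T,k,m)=\sup_{\mathcal X,\ |\mathcal F|\le k}\ \inf_{\text{learner}}\ \sup_{\mathcal D}\Big(\mathbb E\mathcal R(g)-\min_{f\in\mathcal F}\mathcal R(f)\Big),$$
and let $M^\star_t=\sup_pM_t(p)$.

**Theorem 6.** *For every taxonomy, every $k\ge2$ and every $m\ge1$,*
$$\mathcal E(\mathcal T,k,m)\asymp\log d\cdot\min\Big\{1,\sqrt{\frac{\log k}m}\Big\}+M^\star_m.$$

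*Proof.* For the upper bound, we must remove the constant $c$ from Thm. 4, and we may assume $c\le1$. Fix $p$ and $\theta\in(0,1]$. Draw a leaf $y_0\sim p$, and let $p'$ be the mixture that gives weight $\theta$ to $p$ and weight $1-\theta$ to $y_0$.

With probability $1-p(v)$, the node $v$ is not an ancestor of $y_0$. In that case $p'(v)=\theta p(v)$, the weight of $v$ under $p'$ is at least $w(v)$, and $(1-p'(v))^m\ge(1-p(v))^{\theta m}$. Therefore
$$M^\star_m\ge\mathbb EM_m(p')\ge\theta M_{\theta m+1}(p).$$
Taking $\theta=c/2$ gives $M^\star_{cm}\lesssim M^\star_m$ for $m\ge2/c$. For smaller $m$, $M^\star_{cm}\le\log d\lesssim\varepsilon_m$.

Thm. 5 gives $\mathcal E\ge M^\star_m$. It remains to show $\mathcal E\gtrsim\varepsilon_m$, for which we use Assouad's method [14]. Let $s=\lfloor\log_2k\rfloor$ and $\gamma=\frac14\min\{1,\sqrt{s/m}\}$. An instance is a uniformly random triple $(j,a,b)\in\{1,\dots,s\}\times\mathcal Y^2$. For $\sigma\in\{\pm1\}^s$, its label is $a$ with probability $(1+\gamma\sigma_j)/2$ and $b$ otherwise. The label marginal is always uniform, so the loss does not depend on $\sigma$. Let $f_\sigma$ predict $a$ if $\sigma_j=1$ and $b$ otherwise, and let $\mathcal F$ consist of these classifiers.

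By the triangle inequality, predicting $u$ at $(j,a,b)$ costs at least $\gamma\ell(u,a)$ more than $f_\sigma$ if $\sigma_j=1$, and at least $\gamma\ell(u,b)$ more otherwise. These two amounts sum to at least $\gamma\ell(a,b)$. Flipping $\sigma_j$ changes the law of the sample by at most $4\gamma^2m/s\le1/4$ in KL divergence, and hence by at most $1/2$ in total variation. The excess risk averaged over $\sigma$ is thus at least $\frac\gamma4\mathbb E\ell(a,b)$.

The ancestors of $a$ have nested subtrees, so $\Pr(p(\lambda(a,b))\le t)\le t$. This gives $\mathbb EI(\lambda(a,b))\le1$ and $\mathbb E\ell(a,b)\ge2\log d-2$. Distinct leaves are at distance at least $2\log2$, so also $\mathbb E\ell(a,b)\ge\log2$. Together these give $\mathbb E\ell(a,b)\ge\frac12\log d$. $\square$

The term $M^\star_m$ captures the effect of the shape of the taxonomy.

**Corollary 7.** *Every tree with $d$ leaves satisfies*
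$$\mathcal E(\mathcal T,k,m)\lesssim\log d\cdot\min\Big\{1,\ \sqrt{\frac{\log k}m}+\frac dm\Big\},$$
*and the flat tree attains this order. For the complete binary tree and $m\ge d$, $\mathcal E(\mathcal T,k,m)\asymp\varepsilon_m+\frac dm\log\frac{2m}d$.*

*Proof.* With $x=mp(v)$, node $v$ contributes at most
$$\frac{xe^{-x}}m\log\frac{mp(\pi(v))}x\le\frac{1+\log(1+mp(\pi(v)))}m\tag{6}$$
to $M_m(p)$. Only nodes with a sibling have positive weight, and there are at most $2d$ of them. Hence $M^\star_m\lesssim d\log(2m)/m$. This is $O(d\log(d)/m)$ if $m\le d^4$ and $O(m^{-1/2})$ otherwise. Also $M^\star_m\le\log d$, which proves the first bound.

On the flat tree, give $\lfloor d/2\rfloor$ leaves probability $1/(2\max\{m,d\})$ each. Then $M_m(p)\gtrsim\min\{1,d/m\}\log d$.

On the binary tree, Eq. (6) and concavity bound the contribution of depth $j$ by $\frac{2^j}m(1+\log(1+m2^{1-j}))$. The sum over $j\le\log_2d$ is $O(\frac dm\log\frac{2m}d)$. For the reverse inequality, give each pair of sibling leaves total probability $2/d$, and give one leaf of each pair probability $1/(2m)$. $\square$

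Thus, for fixed $k$ and a small fixed accuracy, a flat taxonomy needs $\Theta(d\log d)$ examples, while a complete binary taxonomy needs $\Theta(d)$.

## 7 Discussion

The two terms of Thm. 6 have different origins. The first would be present even if the loss were known, since its lower bound uses a fixed label marginal. The second comes from having to learn the loss from the same data. Thms. 4 and 5 identify it for each label distribution separately, up to constant factors in its value and in the sample size, and up to the additive term $\varepsilon_m$. Neither term involves $\beta$. A learner can compete with classifiers whose risks it cannot estimate, because the predictions that make estimation hard can be withdrawn at little cost.

Several limitations remain. Our bounds are in expectation, and we have not optimized their constants. The optimality claim concerns learning: we do not claim that the lower-order term in Thm. 2 is tight. Finally, the algorithm in Fig. 1 takes polynomial time in $m$, $k$ and $|\mathcal U|$, but it enumerates $\mathcal F$. Whether the same rate can be reached with a few calls to a cost-sensitive learner is open, as is the extension to taxonomies that are not trees.
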